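# Economics of WiFi Offloading with General Demand, Unequal WiFi Access and Tiered Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed WiFi offloading relieves a cellular network by holding traffic until WiFi is within reach. Lee, Yi, Chong and Jin proved that it benefits both a monopoly provider and its users. They assumed flat or volume pricing, identical cells, a common willingness to pay, and power-law demand. We strengthen their result in three ways. First, we remove the assumptions on cells, willingness to pay and demand. We need only that the old traffic still fits in the network and, under volume pricing, that all cellular shares shrink by a common factor. Second, for unequal factors we bound the provider's revenue from below, assuming bounded demand elasticity and enough freed capacity. The bound is exact on an explicit parameter range, and it shows that the provider can lose. Third, for users who differ only in demand, we prove that neither the provider nor any user loses under tiered pricing. This holds for two tiers when demand is bounded and its logarithm has a smooth log-concave density on a half-line. It holds for any number of tiers under a further tail condition, which the original power law satisfies.

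## I. Introduction

Much mobile traffic can wait, and measurements show that short delays let WiFi carry a large part of it [2], [3]. Whether delayed offloading is adopted depends on who gains once the provider has adjusted its prices.

Lee, Yi, Chong and Jin [1] studied this question in a two-stage game between a monopolist and its users. Their Theorems 4.1 and 4.2 state that more offloading raises both the revenue and the users' net-utilities. The proofs establish unimodality of an explicit revenue function. They use identical cells, a common utility function, a demand density proportional to $x^{-\sigma}$ with $0<\sigma<1$, and, for volume pricing, equal WiFi access. Heterogeneous markets, two-tier pricing and congestion pricing are treated only numerically.

In this paper we analyze these cases. Call offloading *win–win* if neither the revenue nor any user's net-utility falls. Our findings are as follows.

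(a) For arbitrary demands, strictly concave utilities and cells, offloading is win–win under flat pricing whenever the old traffic still fits. The same holds under volume pricing if all cellular shares shrink by a common factor.

(b) Suppose that the factors range over $[a,b]$, demand elasticities are at most $1/(1-\theta)$, and enough capacity is freed. Then volume pricing retains at least a fraction $1/(1+\theta\ln(b/a))$ of the revenue. A refinement that includes the network cost is the exact worst case on a range that contains every $b\le 1/(2-\theta)$.

(c) For users who differ only in demand, offloading is win–win under tiered pricing, with all fees and quotas re-optimized and ties resolved by the provider. For the power law of [1], the number of tiers is arbitrary. For two tiers, the result also covers upper-truncated log-normal, gamma and Weibull demand. It fails for some other demand distributions.

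(d) Under congestion pricing, offloading is win–win if each flow uses a single cell and slot, and the flows there shrink by a common factor. If flows span several slots, a user can lose.

## II. Related Work

The closest work is [1], whose model we use. Park et al. [4] studied delayed offloading as a priced service in monopoly and duopoly markets. Gao et al. [5] studied bargaining between an operator and access point owners. Nguyen et al. [6] showed, in a congestion model, that adding unlicensed spectrum can reduce welfare. Wang et al. proved that an optimal data cap decreases with the operator's costs [7], and evaluated numerically how costs affect users under multi-cap contracts [8]. We know of no earlier proof that offloading leaves every user at least as well off under a re-optimized tiered menu.

Three of our tools have precedents. Lemma 4.1 is the classical revealed-preference argument that a monopoly price increases with cost [9], [10], and finding (a) is a direct application of it. Averaging over prices yields guarantees of the form $1/(1+\ln(b/a))$ in robust and uniform pricing, as in Eren and Maglaras [11] and Gallego and Berbeglia [12]. We adapt the weights to elasticity and cost, and construct a matching market. Finally, our proof that the lower tiers are unique follows the approach used for quantizers of log-concave densities [13], [14]. The main new step for tiers is to show that total traffic falls as the unlimited fee rises, even when all other tiers are re-optimized.

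## III. Model

### A. Network and Traffic Model

The users form a finite set or a continuum of finite mass, and we write sums over them as integrals. A *flow* $j=(i,t)$ is the traffic that user $i$ generates in slot $t$. It has demand $\phi_j$ and volume $x_j\in[0,\phi_j]$. A *resource* $r$ is one of finitely many (cell, slot) pairs and has capacity $C_r>0$.

One unit of flow $j$ puts a load $\kappa_{jr}\ge0$ on resource $r$. Its *cellular share* is $\kappa_j=\sum_r\kappa_{jr}\le1$, and the rest travels over WiFi for free. In [1], the loads are determined by the delay profile, the WiFi contact probabilities and the user's movement.

We compare the market before and after an increase in offloading. A tilde marks quantities after the increase.

### B. Market Model

Flow $j$ has a continuous, increasing, strictly concave utility $u_j$ with $u_j(0)=0$. The totals $\int\phi_j$ and $\int u_j(\phi_j)$ are finite. Each user maximizes net-utility, which is the utility of the user's flows minus the payment.

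The provider moves first. Its revenue $R$ is its income minus a cost $\eta>0$ per unit of cellular traffic. A price is *feasible* if the resulting volumes satisfy $\int\kappa_{jr}x_j\le C_r$ for all $r$. The *equilibrium price* $p^\star$ is the smallest feasible price that maximizes revenue, and $R^\star$ is that revenue. We consider markets in which the equilibrium exists before and after the increase, and $R^\star>0$.

***Flat.*** User $i$ subscribes at fee $p$ if $v_i=\sum_tu_{(i,t)}(\phi_{(i,t)})\ge p$, and then sends the full demand.

***Volume.*** A cellular unit costs $p$. Flow $j$ sends $x_j(p\kappa_j)$, where $x_j(q)$ maximizes $u_j(x)-qx$ over $[0,\phi_j]$. Both $x_j(q)$ and the resulting net-utility are nonincreasing in $q$.

***Tiered.*** The provider offers $K\ge2$ tiers. Each has a nonnegative fee, $K-1$ of them have a cellular quota, and the last is unlimited. An indifferent user takes the option that the provider selects. The two-tier scheme of [1] is the case $K=2$.

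***Congestion.*** Each resource has its own unit price $p_r$, and flow $j$ sends $x_j(\sum_r\kappa_{jr}p_r)$.

## IV. Analysis of WiFi Offloading Market

### A. Assumptions and Definitions

Each assumption below is used only where it is named.

**B1.** *Bounded elasticity.* For some $\theta\in(0,1)$, the function $q^{1/(1-\theta)}x_j(q)$ is nondecreasing for every flow.

**B2.** *Users differ only in demand.* There is a unit mass of users. A user with daily demand $\Phi$ has demand $w(t)\Phi$ and utility $w(t)^{1-\theta}x^\theta$ in slot $t$, where $\sum_tw(t)=1$ and $0<\theta<1$. All flows have cellular share $\kappa_{\rm avg}>0$. The capacity constraint is $\kappa_{\rm peak}X\le C$, where $X$ is the total daily traffic. This holds both before and after the increase.

**B3.** *Demand distribution.* $\Phi$ has a positive, continuously differentiable density $f$ on a bounded interval $(0,\Phi_{\max})$, and the local exponent $\sigma(x)=-xf'(x)/f(x)$ is nondecreasing. If $K\ge3$, then also $\sigma(x)\le2$.

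B1 holds for $u_j=\gamma_jx^\theta$ with arbitrary $\gamma_j>0$ and $\phi_j$, which are the utilities of the general model in [1]. B2 is the homogeneous setting analyzed in [1]. The monotonicity in B3 says that $\ln\Phi$ has a log-concave density. In [1], $\sigma(x)$ is a constant in $(0,1)$, so B3 holds there for every $K$.

Delay can move traffic into a busy slot, so some condition on capacity is needed.

**Definition 4.1 (Headroom).** Let $x_j^\star$ be the old equilibrium volumes. The *headroom* $H$ is the largest factor such that $H\int\tilde\kappa_{jr}x_j^\star\le C_r$ for all $r$.

Thus $H\ge1$ means that the old traffic still fits. In the setting of [1], $H\ge\kappa_{\rm peak}/\tilde\kappa_{\rm peak}$.

**Lemma 4.1 (Comparison).** *Suppose that every price $p\ge p^\star$ is feasible both before and after the increase, and that $D=\tilde R-R$ is nonincreasing on these prices. Then $\tilde p^\star\le p^\star$ and $\tilde R^\star\ge R^\star+D(p^\star)$. Both inequalities are strict if $\tilde R'(p^\star)<0$ and prices slightly below $p^\star$ are feasible after the increase.*

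All proofs are in the Appendix.

### B. Flat pricing

Let $y_i=\sum_t\kappa_{(i,t)}\phi_{(i,t)}$ be the cellular volume of user $i$ as a subscriber.

**Theorem 4.1 (Economic Gain in Flat).** *If $H\ge1$ and $\tilde y_i\le y_i$ for all $i$, then $\tilde p^\star\le p^\star$ and*
$$\tilde R^\star\ge R^\star+\eta\int_{v_i\ge p^\star}(y_i-\tilde y_i).$$
*In particular, offloading is win–win.*

Users may offload by different amounts. The revenue may have several peaks, and the network may pass from saturated to unsaturated.

### C. Volume pricing

Let $\tilde\kappa_j=\rho_j\kappa_j$, where $0<a\le\rho_j\le b\le1$. Let $c=\eta/p^\star\in(0,1)$ be the fraction of the old income spent on network cost, and put
$$\Gamma=\frac{\theta}{1-bc}+\frac{1-\theta}{1-ac}+\theta\ln\frac{b(1-ac)}{a(1-bc)}.$$

**Proposition 4.1 (Feasible Price in Volume).** *The price $p^\star/b$ is feasible after the increase in each of these cases:*

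*(i) $a=b$ and $H\ge1$;*

*(ii) B1 holds and $H\ge(b/a)^{1/(1-\theta)}$;*

*(iii) B1 holds, $\tilde\kappa_{jr}=\rho_j\kappa_{jr}$ for all $j,r$, and $b\le a^\theta$.*

**Theorem 4.2 (Economic Gain in Volume).** *Suppose that $p^\star/b$ is feasible after the increase.*

*(i) If $a=b$, then no user loses and $\tilde R^\star\ge\frac{1-bc}{1-c}R^\star$.*

*(ii) If $\tilde p^\star$ is the smallest feasible price, then no user loses.*

*(iii) Under B1, $c\le\theta$ and*
$$\frac{\tilde R^\star}{R^\star}\ \ge\ \frac1{(1-c)\Gamma}\ \ge\ \frac1{1+\theta\ln(b/a)}.\tag{1}$$

*(iv) For all $\theta,a,b$ and all $c\in(0,\theta]$ with $bc\le\theta/(2-\theta)$, some market with utilities proportional to $x^\theta$ and slack capacity attains the first bound in (1).*

The condition in (iv) is automatic when $b\le1/(2-\theta)$, for instance when every cellular share is at least halved. On the range in (iv), the provider is guaranteed not to lose *if and only if* $(1-c)\Gamma\le1$.

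Losses arise because keeping the income from flow $j$ calls for the price $p^\star/\rho_j$, and one price cannot do this for all flows. The capacity conditions reflect the rebound effect [15]: a flow that offloads more faces a lower effective price and sends more.

**Remark 4.1.** We also recover the strict gains in [1]. There $D(p)=\eta(\kappa_{\rm avg}-\tilde\kappa_{\rm avg})X(p)$, where for volume pricing the new price is written as $p/b$. In the opt-saturated case of [1], $R'(p^\star)<0$ and $D'\le0$, and a smaller $\kappa_{\rm peak}$ makes lower prices feasible. In the opt-unsaturated case, $R'(p^\star)=0$, a smaller $\kappa_{\rm avg}$ gives $D'(p^\star)<0$, and slightly lower prices are already feasible. The strict part of Lemma 4.1 applies in both cases.

### D. Tiered pricing

Under B2, a user who sends a daily total $x\le\Phi$ does best to split it in proportion to $w$, and obtains utility $x^\theta$. We therefore measure quotas in total traffic, that is, we divide cellular quotas by $\kappa_{\rm avg}$.

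A *staircase menu* is given by $0\le s_1\le\dots\le s_K=\tau\le\Phi_{\max}$. Tier $n<K$ has quota $s_n$ and fee $s_n^\theta$, and serves the users with $s_n\le\Phi<s_{n+1}$. The unlimited tier has fee $\tau^\theta$ and serves those with $\Phi\ge\tau$. These choices are optimal for the users. We call $\tau$ the *threshold*. Let $V(\tau)$ be the best revenue of a feasible staircase menu with threshold $\tau$, and call $\tau$ feasible if such a menu exists.

**Proposition 4.2 (Equilibrium Price in Tiered).** *Assume B2 and B3.*

*(i) Some staircase menu is optimal among all $K$-tier menus. Every optimal menu gives the net-utilities $(\Phi^\theta-\tau^\theta)^+$ for some maximizer $\tau$ of $V$.*

*(ii) If $\tilde\kappa_{\rm avg}\le\kappa_{\rm avg}$ and $\tilde\kappa_{\rm peak}\le\kappa_{\rm peak}$, then $\tilde V-V$ is nonnegative and nonincreasing on the positive thresholds that were feasible before the increase.*

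The equilibrium threshold $\tau^\star$ is the smallest maximizer of $V$.

**Theorem 4.3 (Economic Gain in Tiered).** *Let $K\ge2$ and assume B2 and B3. If $\tilde\kappa_{\rm avg}\le\kappa_{\rm avg}$ and $\tilde\kappa_{\rm peak}\le\kappa_{\rm peak}$, then $\tilde\tau^\star\le\tau^\star$ and offloading is win–win. If both indicators fall strictly and $\tau^\star<\Phi_{\max}$, then the revenue and the net-utility of every unlimited subscriber rise strictly.*

The capped tiers extract their users' entire surplus, so the outcome for users depends on the unlimited fee alone. Offloading pushes this fee both ways. Heavy users become cheaper to serve, which favors a lower fee. Larger quotas also become affordable, so less income is lost when a user moves down a tier, which favors a higher fee. The theorem shows that the first effect prevails under B3. Section V shows that the second can prevail without it.

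### E. Congestion pricing

**Corollary 4.1 (Economic Gain in Congestion).** *Suppose that each flow loads a single resource, the same one before and after the increase, and that $\rho_j\in(0,1]$ depends only on that resource. If each resource carries its smallest optimal price, then offloading is win–win.*

## V. Numerical Examples

***1) Unequal offloading can hurt the provider.*** Let $\theta=1/2$ and $[a,b]=[1/4,1/2]$. Theorem 4.2 gives these worst-case revenue ratios, all of which are attained.

| Cost fraction $c$ | 0.10 | 0.25 | 0.40 | 0.50 |
|---|---|---|---|---|
| Worst $\tilde R^\star/R^\star$ | 0.794 | 0.897 | 1.051 | 1.204 |

The provider can thus lose a fifth of its revenue although every cellular share is at least halved.

***2) Unequal offloading can hurt users.*** Take one resource and a unit mass of single-flow users with $u=x^\theta/\theta$ and $\kappa=1$, and let $\eta<\theta$. A fraction $\delta$ of the users has factor $b$, and the others have factor $a<b$.

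If $\phi=1$ and capacity is slack, then $p^\star=1$. At $\delta=0$ the unique new optimum is $1/a$, so $\tilde p^\star\to1/a$ as $\delta\to0$. The minority's effective price tends to $b/a>1$. Hence the conclusion about users in Theorem 4.2(i) fails for every $a<b$.

If instead $\phi$ is large and $C=1$, then $p^\star=1$ again. Now $\tilde p^\star$ is the smallest feasible price and tends to $a^{-\theta}$. For small $\delta$, the minority loses whenever $b>a^\theta$. Hence the exponent in Proposition 4.1(iii) is best possible.

***3) Two-tier pricing needs a condition on demand.*** Let $\theta=1/2$ and let capacity be slack. Take $40,10,10,21$ users with $\sqrt\Phi=1,4,5,6$, respectively. Let $k=\eta\kappa_{\rm avg}$ fall from $0.06$ to $0.03$.

For both values, $v-kv^2$ increases on $[0,6]$. So it can only help to raise each fee to the smallest $\sqrt\Phi$ among its buyers, trim the quota to match, and put an idle tier to use. Six staircase menus remain.

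| Fees | Revenue | $k=0.06$ | $k=0.03$ |
|---|---|---|---|
| 1, 4 | $204-1206k$ | 131.64 | 167.82 |
| 1, 5 | $205-1056k$ | **141.64** | 173.32 |
| 1, 6 | $186-816k$ | 137.04 | 161.52 |
| 4, 5 | $195-1166k$ | 125.04 | 160.02 |
| 4, 6 | $206-1076k$ | 141.44 | **173.72** |
| 5, 6 | $176-1006k$ | 115.64 | 145.82 |

Offloading raises the unlimited fee from 5 to 6, and the user surplus drops from 21 to 0.

***4) Congestion pricing can hurt a user when flows span slots.*** Take four slots of capacity 3, $\eta=1$, and two users with large demands and utilities $4\sqrt{x_1}$ and $4\sqrt{8x_2}$. User 1 puts load $\kappa$ on slot 1. User 2 puts load $\kappa/4$ on each slot. In terms of volumes, the provider maximizes
$$2\sqrt{x_1}+2\sqrt{8x_2}-\kappa(x_1+x_2)\quad\text{subject to}\quad\kappa(x_1+x_2/4)\le3.$$
The solution is $x_1=(\kappa+\mu)^{-2}$ and $x_2=8(\kappa+\mu/4)^{-2}$, where $\mu\ge0$ is the least value that meets the constraint. It is implemented by the price $2+2\mu/\kappa$ in slot 1 and the price 2 elsewhere.

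For $\kappa=1$ we get $\mu=0$. For $\kappa=1/2$, the value $\mu=1/2$ gives load $3.06$, so $\mu>1/2$. User 1's effective price $2(\kappa+\mu)$ therefore rises. This resembles Edgeworth's taxation paradox [16].

## VI. Concluding Remark and Future Work

The win–win conclusion of [1] does not depend on power-law demand, identical cells or a common utility. Under B2 and B3 it also holds for tiered plans. Under volume pricing it does depend on users offloading equally, and (1) bounds what the provider can lose when they do not.

We have not determined the exact worst case in (1) when $bc>\theta/(2-\theta)$, or how far the condition $\sigma\le2$ can be relaxed for three or more tiers. Like the theorems of [1], ours do not cover delay disutility or competing providers.

## Appendix

### A. Proofs of Lemma 4.1 and Theorem 4.1

For $p\ge p^\star$,
$$\tilde R(p)=R(p)+D(p)\le R^\star+D(p^\star)=\tilde R(p^\star).$$
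This gives both weak inequalities of the lemma. Under its additional hypotheses, some feasible price below $p^\star$ earns strictly more than $\tilde R(p^\star)$, so both are strict.

Under flat pricing, all loads are nonincreasing in $p$. Since $H\ge1$, every $p\ge p^\star$ is feasible before and after the increase. The set of subscribers at a given fee does not depend on offloading, so
$$D(p)=\eta\int_{v_i\ge p}(y_i-\tilde y_i).$$
This is nonnegative and nonincreasing, and the lemma applies. The net-utility $(v_i-p)^+$ is nonincreasing in $p$, so no user loses. ∎

### B. Proof of Proposition 4.1

Here and below, let $\varepsilon=1/(1-\theta)$ and $\beta=\varepsilon-1=\theta\varepsilon$.

At the price $p^\star/b$, the effective price of flow $j$ is $\rho_j/b$ times its old value. In case (i), the volumes are unchanged, and they fit because $H\ge1$.

Under B1, the new volume is at most $(b/\rho_j)^\varepsilon x_j^\star\le(b/a)^\varepsilon x_j^\star$, which proves (ii). In case (iii), the load of flow $j$ on each resource is multiplied by at most
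$$\rho_j(b/\rho_j)^\varepsilon\le b^\varepsilon a^{-\beta}=(b/a^\theta)^\varepsilon\le1.\qquad∎$$

### C. Proofs of Theorem 4.2 and Corollary 4.1

Loads are nonincreasing in the price, so all prices of at least $p^\star/b$ are feasible after the increase. Let $Y(p)=\int\kappa_jx_j(p\kappa_j)$, so that $R(p)=(p-\eta)Y(p)$.

*Step 1: Proof of (i), (ii) and the corollary.* If $a=b$, write the new price as $p/b$. Volumes, payments and net-utilities are then the same functions of $p$ as before, and $D(p)=\eta(1-b)Y(p)$ is nonincreasing. Lemma 4.1 gives $b\tilde p^\star\le p^\star$ and $\tilde R^\star\ge(p^\star-b\eta)Y(p^\star)$. This proves (i).

In Corollary 4.1, the provider's problem splits into one such volume market for each resource. Each has headroom at least 1, so the same argument applies.

In (ii), $\tilde p^\star\le p^\star/b$. Hence $\rho_j\tilde p^\star\le p^\star$ for every flow, and no effective price rises.

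*Step 2: Proof of (iii).* Choose the unit of money so that $p^\star=1$ and $\eta=c$. For $p\ge1$, optimality and B1 give $(p-c)p^{-\varepsilon}\le1-c$. Differentiating at $p=1$ gives $c\le\theta$.

Let $e_j=\kappa_jx_j^\star$ be the old payment of flow $j$, so that $\int e_j=R^\star/(1-c)$. Put $\chi(z)=\min(z,z^{-\beta})$. At the new price $p$, flow $j$ pays at least $e_j\chi(\rho_jp)$. This follows from monotonicity of $x_j$ when $\rho_jp\le1$, and from B1 otherwise. With $p_-=1/b$ and $p_+=1/a$, we obtain
$$\frac p{p-c}\,\tilde R^\star\ge\int e_j\,\chi(\rho_jp)\qquad(p_-\le p\le p_+).\tag{2}$$

Define the positive linear functional
$$\mathcal A[g]=\theta g(p_-)+\theta\int_{p_-}^{p_+}g(p)\frac{dp}p+(1-\theta)g(p_+).$$
For $\rho\in[a,b]$, split the integral at $1/\rho$ and use $\theta/\beta=1-\theta$:
$$\mathcal A[\chi(\rho\,\cdot)]=\theta\rho p_-+\theta(1-\rho p_-)+(1-\theta)\big(1-(\rho p_+)^{-\beta}\big)+(1-\theta)(\rho p_+)^{-\beta}=1.$$
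Also $\mathcal A[p/(p-c)]=\Gamma$. Applying $\mathcal A$ to (2) gives $\Gamma\tilde R^\star\ge R^\star/(1-c)$, which is the first bound. Since $(1-c)p/(p-c)\le1$ for $p\ge1$, we have $(1-c)\Gamma\le\mathcal A[1]=1+\theta\ln(b/a)$, which is the second.

*Step 3: Proof of (iv).* Give each user one flow with $u=x^\theta/\theta$ and $\phi=\kappa=1$. Let $\eta=c$ and let capacity be slack. Then $x(q)=\min(1,q^{-\varepsilon})$. The function $(p-c)p^{-\varepsilon}$ decreases for $p\ge c/\theta$, so $p^\star=1$, and $R^\star$ is $1-c$ times the mass of users. Define
$$N(p)=\begin{cases}1/(p_--c),&0\le p<p_-,\\ (\theta p-c)/(p-c)^2,&p_-\le p<p_+,\\ 0,&p\ge p_+.\end{cases}$$
On the middle interval, $N'(p)=((2-\theta)c-\theta p)/(p-c)^3$. This is nonpositive because $bc\le\theta/(2-\theta)$. Neither jump of $N$ is upward. Hence $N(p)=\omega((p,\infty))$ for a finite positive measure $\omega$ on $[p_-,p_+]$.

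Let the users with factor $\rho=1/m$ have mass $m\,d\omega(m)$. Their total mass is
$$\int_0^\infty N=\frac{p_-}{p_--c}+\theta\ln\frac{p_+-c}{p_--c}-(1-\theta)\Big(\frac c{p_--c}-\frac c{p_+-c}\Big)=\Gamma,$$
so $R^\star=(1-c)\Gamma$. The new cellular traffic satisfies
$$p^\varepsilon\tilde Y(p)=\int\min(p,m)^\varepsilon\,d\omega(m)=\int_0^p\varepsilon z^{\varepsilon-1}N(z)\,dz.$$
On $(p_-,p_+)$, the last integrand is the derivative of $z^\varepsilon/(z-c)$. Thus $\tilde Y$ equals $1/(p_--c)$ below $p_-$, equals $1/(p-c)$ on $[p_-,p_+]$, and is proportional to $p^{-\varepsilon}$ above $p_+$. Hence $\tilde R^\star=1$, and the bound is attained. ∎

### D. Proof of Proposition 4.2

Let $F$ be the distribution function of $\Phi$. Put $k=\eta\kappa_{\rm avg}$, $Q=C/\kappa_{\rm peak}$ and $X_0(\tau)=\int_\tau^{\Phi_{\max}}xf(x)\,dx$. For a staircase menu, set $s_0=0$ and $M_n=F(s_{n+1})-F(s_n)$. Its income and traffic are
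$$I=\sum_{n=1}^{K-1}s_n^\theta M_n+\tau^\theta(1-F(\tau)),\qquad X=\sum_{n=1}^{K-1}s_nM_n+X_0(\tau).$$
The provider maximizes $I-kX$ subject to $X\le Q$. A threshold is feasible exactly when $X_0(\tau)\le Q$.

For $\tau\in(0,\Phi_{\max}]$ and $\lambda>0$, let $L(\tau,\lambda)$ be the maximum of $I-\lambda X$ over all staircase menus with threshold $\tau$, ignoring capacity. This amounts to maximizing $\sum_{n<K}\pi(s_n)M_n$, where $\pi(s)=s^\theta-\lambda s$. The function $\pi$ is strictly concave and peaks at $\bar s=(\theta/\lambda)^{1/(1-\theta)}$.

*Step 1: First-order conditions.* Take a maximizer and replace each $s_n$, $n<K$, by $\min(s_n,\bar s)$. No user's contribution falls, so the result is a maximizer.

Suppose that two of $s_0,\dots,s_K$ now coincide. Then one capped tier can be removed without changing the value. Reinserting it at a small positive quota, below all positive entries, earns a positive amount from users who contributed nothing. This contradicts maximality.

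The entries are therefore distinct, and differentiation gives
$$\pi'(s_n)M_n=f(s_n)\big(\pi(s_n)-\pi(s_{n-1})\big),\qquad1\le n<K.\tag{3}$$
The right side is positive, so $s_n<\bar s$ and the replacement changed nothing. Call a sequence $0<s_1<\dots<s_K\le\Phi_{\max}$ *critical* if $s_{K-1}<\bar s$ and (3) holds. We have shown that every maximizer is critical.

*Step 2: Uniqueness.* Put $\xi_n=\ln s_n$ and $\Delta_n=\xi_{n+1}-\xi_n$, with $\Delta_0=\infty$. The function $g(\xi)=e^\xi f(e^\xi)$ is log-concave by B3, since $g'/g=1-\sigma(e^\xi)$. The function
$$\psi(\xi)=e^\xi\pi'(e^\xi)=e^{\theta\xi}\big(\theta-\lambda e^{(1-\theta)\xi}\big)$$
is positive and log-concave for $\xi<\ln\bar s$. With $h_n=M_n/g(\xi_n)$, equation (3) becomes
$$h_n=\int_0^{\Delta_n}\frac{g(\xi_n+z)}{g(\xi_n)}\,dz=\int_0^{\Delta_{n-1}}\frac{\psi(\xi_n-z)}{\psi(\xi_n)}\,dz.\tag{4}$$
The second integral is nondecreasing in $\xi_n$ and in $\Delta_{n-1}$. The first is nonincreasing in $\xi_n$ and strictly increasing in $\Delta_n$.

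It follows that $\xi_1$ determines a critical sequence. By induction on $n$, a critical sequence with larger $\xi_1$ has weakly larger $h_n$ and $\Delta_n$, and hence strictly larger $\xi_{n+1}$. In particular, it has a larger threshold. So each $\tau$ has exactly one critical sequence, which is the unique maximizer.

Write $X(\tau,\lambda)$ for its traffic. By the maximum theorem, the maximizer and $X$ are jointly continuous. Hence $\partial_\lambda L=-X$, and $X$ is nonincreasing in $\lambda$ because $L$ is convex in $\lambda$. As $\lambda\to\infty$, we have $\bar s\to0$ and so $X\to X_0(\tau)$.

*Step 3: Traffic decreases with the threshold.* Fix $\lambda$ and $\tau<\Phi_{\max}$. Solving (3) successively for $s_2,\dots,s_K$ expresses them as $C^1$ functions of $\xi_1$ near the maximizer. The nearby sequences are critical, so they are the maximizers for their own thresholds. Let a dot denote $d/d\xi_1$. Step 2 gives $\dot\xi_n\ge1$ and $\dot h_n\ge0$.

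Put $F_n=F(s_n)$, so that $\dot F_n=g(\xi_n)\dot\xi_n>0$. The unserved demand is
$$\mathbb E[\Phi]-X=\sum_{n=0}^{K-1}E_n,\qquad E_n=\int_{s_n}^{s_{n+1}}(x-s_n)f(x)\,dx.$$
We have $\dot E_0=s_1\dot F_1>0$. For $1\le n<K$, let $\ell_n=1-\sigma(s_n)$. Differentiating $F_{n+1}=F_n+h_ng(\xi_n)$ and $E_n$ gives
$$\dot F_{n+1}\ge(1+\ell_nh_n)\dot F_n,\qquad\dot E_n=s_n\big[(e^{\Delta_n}-1)\dot F_{n+1}-h_n\dot F_n\big].\tag{5}$$

By (4) and log-concavity of $g$, we have $h_n\le\int_0^{\Delta_n}e^{\ell_nz}dz$. So $h_n=\int_0^de^{\ell_nz}dz$ for some $d\in(0,\Delta_n]$, and
$$1+\ell_nh_n=e^{\ell_nd}>0.\tag{6}$$
Substituting in (5),
$$\frac{\dot E_n}{s_n\dot F_n}\ge(e^d-1)e^{\ell_nd}-h_n=\int_0^de^{\ell_nz}\big(e^{(1+\ell_n)(d-z)}-1\big)\,dz.$$
This is nonnegative whenever $\ell_n\ge-1$.

For $K\ge3$, that condition is the bound $\sigma\le2$ in B3. For $K=2$, only $n=1$ occurs. Concavity of $\pi$ gives $h_1=\pi(s_1)/(s_1\pi'(s_1))\ge1$, and then (6) gives $\ell_1>-1/h_1\ge-1$.

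In both cases $\dot X<0$ and $\dot\tau>0$. Therefore
$$\partial_\tau X(\tau,\lambda)<0\qquad(0<\tau<\Phi_{\max}).\tag{7}$$
By continuity, $X(\cdot,\lambda)$ is decreasing on $(0,\Phi_{\max}]$.

*Step 4: The capacity constraint.* For $\lambda\ge k$, every feasible staircase menu with threshold $\tau$ satisfies
$$I-kX\le L(\tau,\lambda)+(\lambda-k)Q.\tag{8}$$

If $X_0(\tau)<Q$, let $\lambda(\tau)$ be the least $\lambda\ge k$ with $X(\tau,\lambda)\le Q$. By continuity, either $\lambda(\tau)=k$ or $X(\tau,\lambda(\tau))=Q$. The maximizer at $\lambda(\tau)$ is therefore feasible and attains (8).

If $X_0(\tau)=Q$, only users above $\tau$ can be served, and $V(\tau)=\tau^\theta(1-F(\tau))-kQ$. This is the limit of the right side of (8) as $\lambda\to\infty$, because the capped tiers contribute between $0$ and $\bar s^\theta$ to $L$.

In both cases, $\partial_\lambda L=-X$ gives
$$V(\tau)=L(\tau,k)-\int_k^\infty\big(X(\tau,\lambda)-Q\big)^+d\lambda.\tag{9}$$

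*Step 5: Proof of (i).* Take any feasible menu with positive revenue, with fees $p_n$ and quotas $q_n$. A capped tier with $p_n\ge p_K$ can be deleted, since any buyer of it would pay and send the same amounts on the unlimited tier.

For each remaining capped tier, the advantage of the unlimited tier over it is $(\Phi^\theta-q_n^\theta)^+-(p_K-p_n)$. Define $\tau>0$ by
$$\tau^\theta=\min\Big\{\Phi_{\max}^\theta,\ p_K+\max_{n<K}(q_n^\theta-p_n)^+\Big\},$$
where an empty maximum is zero. Users above $\tau$ choose the unlimited tier and pay at most $\tau^\theta$. Users below $\tau$ do not choose it.

Fix $\lambda>0$. A user on capped tier $n$ sends some $x$ with $p_n^{1/\theta}\le x\le\Phi$. That user contributes at most $\pi(p_n^{1/\theta})$ to $I-\lambda X$, with equality only at zero net-utility.

Form the staircase menu with threshold $\tau$ and quotas $\min(p_n^{1/\theta},\bar s,\tau)$, sorted and padded with zeros. Since $\pi$ increases up to its peak $\bar s$, every user contributes at least as much to this menu as to the original one. Hence the original menu satisfies $I-\lambda X\le L(\tau,\lambda)$, and so it satisfies (8). By Step 4, its revenue is at most $V(\tau)$. The feasible staircase menus form a compact set, so one of them is optimal among all menus.

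Now suppose that the original menu is optimal. Then $\tau$ maximizes $V$, and the users above $\tau$ must pay exactly $\tau^\theta$. If $X_0(\tau)<Q$, equality at $\lambda(\tau)$ forces zero net-utility for almost every user below $\tau$. If $X_0(\tau)=Q$, almost all such users send nothing, with the same conclusion. Net-utility is continuous in $\Phi$, so it equals $(\Phi^\theta-\tau^\theta)^+$ for every user.

*Step 6: Proof of (ii).* We have $\tilde k\le k$ and $\tilde Q\ge Q$, so feasible thresholds remain feasible. The functions $L$ and $X(\tau,\lambda)$ do not depend on offloading. Subtracting the two instances of (9) gives
$$\tilde V(\tau)-V(\tau)=\int_{\tilde k}^k\min\{X(\tau,\lambda),\tilde Q\}\,d\lambda+\int_k^\infty\big(\min\{X(\tau,\lambda),\tilde Q\}-Q\big)^+d\lambda.\tag{10}$$
Both integrands are nonnegative and nondecreasing in $X$. By Step 3, they are nonincreasing in $\tau$. ∎

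### E. Proof of Theorem 4.3

*Step 1: Win–win.* We have $\tau^\star>0$ because $R^\star>0$. Since $X_0$ is decreasing, all thresholds $\tau\ge\tau^\star$ are feasible before and after the increase. By Proposition 4.2(ii), Lemma 4.1 applies with thresholds as prices and $V$ as revenue. It gives $\tilde\tau^\star\le\tau^\star$ and $\tilde R^\star\ge R^\star$. By Proposition 4.2(i), no user loses.

From now on let $\tilde k<k$, $\tilde Q>Q$ and $\tau^\star<\Phi_{\max}$. The first integral in (10) is positive, so the revenue rises strictly.

*Step 2: $\tilde V$ is differentiable at $\tau^\star$.* We first show that $X(\tau,\lambda)$ is strictly decreasing in $\lambda$. If two values of $\lambda$ gave the same traffic, their maximizers would have the same income, and would coincide by uniqueness. They would then have the same $h_1$. But (3) gives
$$h_1=\frac{1-\lambda s_1^{1-\theta}}{\theta-\lambda s_1^{1-\theta}},$$
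which is strictly increasing in $\lambda$ for fixed $s_1$.

Since $X_0(\tau^\star)\le Q<\tilde Q$, thresholds near $\tau^\star$ are feasible after the increase. By the strict monotonicity just shown, the multiplier $\tilde\lambda(\tau)$ is finite and continuous there. The constraint $s_{K-1}\le\tau$ is slack at the unique maximizer, so the envelope theorem gives the jointly continuous derivative
$$\partial_\tau L=\theta\tau^{\theta-1}(1-F(\tau))-f(\tau)\big(\pi(\tau)-\pi(s_{K-1})\big).$$
A second application of the envelope theorem shows that $\tilde V(\tau)=\min_{\lambda\ge\tilde k}[L(\tau,\lambda)+(\lambda-\tilde k)\tilde Q]$ is differentiable at $\tau^\star$.

*Step 3: The threshold falls strictly.* At $\tau=\tau^\star$, there is an open interval $J$ of values of $\lambda$ on which the integrand in (10) has slope one in $X$. If $X(\tau^\star,k)<\tilde Q$, take $\lambda$ slightly below $k$. Otherwise, take the values $\lambda>k$ with $Q<X(\tau^\star,\lambda)<\tilde Q$.

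Let $D=\tilde V-V$. Fatou's lemma and (7) give
$$\liminf_{z\downarrow0}\frac{D(\tau^\star)-D(\tau^\star+z)}z\ge\int_J|\partial_\tau X(\tau^\star,\lambda)|\,d\lambda>0.$$
Since $V(\tau^\star+z)\le V(\tau^\star)$, we get $\tilde V'(\tau^\star)<0$. The strict part of Lemma 4.1 gives $\tilde\tau^\star<\tau^\star$, so every user with $\Phi>\tilde\tau^\star$ gains strictly. ∎
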